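\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\z}{\mathbf z}
\newcommand{\y}{\mathbf y}
\newcommand{\om}{\boldsymbol\omega}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\nbf}[1]{\medskip\noindent\textbf{#1}}

\title{Online Control with Predictions: Short Proofs of the\\ Regret Bounds and the Fundamental Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits online control of a linear system when the costs are revealed $W$ steps in advance. Li, Chen and Li proved that the dynamic regret of receding horizon gradient methods falls exponentially in $W$, and that on linear quadratic (LQ) tracking problems no online algorithm has a much better rate. We give short, self-contained proofs of both halves of this result. The lower bound comes from one change of variables, which turns the regret into a sum of squares and displays the condition number and the exponent at once. The upper bound for LQ tracking comes from estimating a single gradient, with no information about the optimal trajectory. The proofs cover the full original range of parameters, and they slightly strengthen the upper bounds.
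\end{abstract}

\section{Introduction}

We study a controller that steers a known system $x_{t+1}=Ax_t+Bu_t$ for $N$ steps and pays $f_t(x_t)+g_t(u_t)$ at step $t$. When it chooses $u_t$, it knows the costs up to time $t+W-1$ and nothing about later ones. Its dynamic regret is the amount it pays above the offline optimum. The question is how quickly this regret can fall as $W$ grows.

Li, Chen and Li \cite{LCL}, extending work on switching costs \cite{LQL}, answered the question from both sides. Let $p$ be the controllability index, $\zeta$ the condition number and $K=\lfloor (W-1)/p\rfloor$. For LQ tracking of a target with path length at most $L_N$, their receding horizon triple momentum method (RHTM) has regret $O((1-1/\sqrt\zeta)^{2K}L_N)$, while every online algorithm has worst-case regret $\Omega((\frac{\sqrt\zeta-1}{\sqrt\zeta+1})^{2K}L_N)$.

In online control, later analyses of quadratic costs rest on dynamic programming. Yu et al.\ \cite{Yu} use cost-to-go functions to obtain exponential upper and lower bounds in terms of the closed-loop matrix and the horizon; their lower bounds do not prescribe $\zeta$, $p$ or a path length. Foster and Simchowitz \cite{FS} and Zhang, Li and Li \cite{ZLL} express the regret as a sum of squared deviations from the offline optimal policy, which they compute by Riccati recursions. Karapetyan et al.\ \cite{Kar} prove a path-length bound for tracking without predictions.

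In optimization, the rate of triple momentum is due to Van Scoy, Freeman and Lynch \cite{TM}, and \cite{LCL} quotes it as a black box. Lyapunov proofs appear in \cite{Cyrus,TD}.

In this paper, we reprove Theorems 1--3 and Corollary 1 of \cite{LCL}, keeping their numbers. The main simplifications concern the two bounds displayed above.
\begin{itemize}
\item \emph{The fundamental limit (Theorem \ref{thm:lower}).} The original proof locates the spectrum of a block tridiagonal Hessian, imports a formula for its inverse, bounds the entries of the inverse by cases, and counts epochs. We use the same system, but work with $v_t=z_{t+1}-\rho z_{t+1-p}$, where $z_t$ is the actuated state and $\rho=\frac{\sqrt\zeta-1}{\sqrt\zeta+1}$. In these variables the Hessian is the identity, and none of those steps is needed.
\item \emph{The upper bound for LQ tracking (Corollary \ref{cor:LQ}).} The original proof solves the average-cost Bellman equation, bounds the Riccati iterates, and proves stability of a time-varying closed loop in order to bound the optimal trajectory. We observe that each block of the gradient at the initial trajectory is linear in $2p+1$ consecutive targets and vanishes when they agree. This suffices, and it bounds the regret by the \emph{squared} path length.
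\end{itemize}
We also prove the triple momentum rate rather than quote it, and obtain the prefactor $\zeta^{3/2}$ in Theorem \ref{thm:RHGC} in place of $\zeta^2$. Our only outside inputs are textbook inequalities for smooth convex functions and the uniqueness of the Riccati solution that defines the terminal cost. We do not treat the supplementary bound for time-varying weights in \cite[Appendix E]{LCL}.

Several ingredients are borrowed. The algorithms, the problem transformation, the hard system and the use of random signs come from \cite{LCL,LQL}. Our proof of Theorem \ref{thm:FOSS} is the original one with the dynamic programming removed. Our sum of squares is an instance of the regret formulas in \cite{FS,ZLL}, though we derive it directly. The Lyapunov function for triple momentum is that of Cyrus et al.\ \cite{Cyrus}; we shorten its verification to a difference of squares and estimate its initial value. Squared path length is a known measure in online learning \cite{Zhang}.

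\nbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $x^i$ for an entry of $x$, and $\mathbf 1$ for the all-ones vector. For an index set $\I$, the corresponding entries of $x$ and rows of $A$ are $x^\I$ and $A(\I,:)$.

\section{Problem formulation and preliminaries}

The setting is that of \cite{LCL}. Starting from $x_0=0$, with $x_t\in\R^n$ and $u_t\in\R^m$, the total cost is
\[
J=\sum_{t=0}^{N-1}\big[f_t(x_t)+g_t(u_t)\big]+f_N(x_N),\qquad x_{t+1}=Ax_t+Bu_t .
\]
Its minimum $J^*$ is attained on a trajectory $(x_t^*,u_t^*)$. An online algorithm $\A$ picks $u_t$ as a function of $x_0,\dots,x_t$ and of the costs with index at most $t+W-1$. We set $\Reg(\A)=J(\A)-J^*$.

\begin{definition}[Canonical form]
Let $p_1,\dots,p_m$ be positive integers with sum $n$, and let $\I=\{p_1,\,p_1+p_2,\dots,n\}$. A system is in canonical form if
\[
x_{t+1}^i=x_t^{i+1}\quad(i\notin\I),\qquad x_{t+1}^\I=A(\I,:)x_t+u_t .
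\]
Its controllability index is $p=\max_i p_i$.
\end{definition}

Like \cite{LCL}, we state all results for systems in this form, under two assumptions.

\begin{assumption}
Every $f_t$ is $\mu_f$-strongly convex and $l_f$-smooth. Every $g_t$ is convex and $l_g$-smooth. Here $\mu_f,l_f,l_g>0$.
\end{assumption}

\begin{assumption}
The functions $f_t$ and $g_t$ have minimizers $\theta_t$ and $\xi_t$ with $\|\theta_t\|\le\bar\theta$ and $\|\xi_t\|\le\bar\xi$.
\end{assumption}

We use the following standard facts \cite[Section 2.1]{Nes}. If $G$ is convex and $l$-smooth on $\R^d$, then
\begin{equation}\label{eq:coco}
G(y')-G(y)-\langle\nabla G(y),y'-y\rangle\ge\frac1{2l}\|\nabla G(y')-\nabla G(y)\|^2 .
\end{equation}
If $G$ is also $\mu$-strongly convex with minimizer $y^*$, then $\Delta=G(y)-G(y^*)$ satisfies
\begin{equation}\label{eq:std}
\frac\mu2\|y-y^*\|^2\le\Delta\le\frac l2\|y-y^*\|^2,\qquad
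\frac1{2l}\|\nabla G(y)\|^2\le\Delta\le\frac1{2\mu}\|\nabla G(y)\|^2 .
\end{equation}

\section{Online control algorithms}

This section recalls the construction of \cite{LCL}.

\subsection{Problem transformation}

Put $z_t=x_t^\I$, with $z_t=0$ for $t\le0$. The canonical form gives
\begin{equation}\label{eq:xz}
x_t=(z^1_{t-p_1+1},\dots,z^1_t,\ \dots,\ z^m_{t-p_m+1},\dots,z^m_t)^\top,\qquad u_t=z_{t+1}-A(\I,:)x_t .
\end{equation}
So trajectories correspond linearly and bijectively to unconstrained vectors $\z=(z_1,\dots,z_N)\in\R^{mN}$. Let $C(\z)$ be the total cost of the trajectory corresponding to $\z$.

\begin{lemma}\label{lem:C}
The function $C$ is $\mu_f$-strongly convex and $\big(pl_f+(p+1)l_g\|[I_m,-A(\I,:)]\|^2\big)$-smooth. The block $\partial C/\partial z_t$ involves only $z_{t-p},\dots,z_{t+p}$ and the costs with index between $t-1$ and $t+p-1$.
\end{lemma}

Below, $\mu_c<l_c$ denote any strong convexity and smoothness constants of $C$, for example those of Lemma \ref{lem:C}. The condition number is $\zeta=l_c/\mu_c$.

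\subsection{Receding horizon gradient-based control}

Starting from $\z(0)$, gradient descent iterates $\z(j+1)=\z(j)-\nabla C(\z(j))/l_c$. Triple momentum sets $\om(-1)=\om(0)=\z(0)$ and iterates
\begin{equation}\label{eq:TM}
\begin{aligned}
\om(j+1)&=(1+\gamma_\omega)\om(j)-\gamma_\omega\om(j-1)-\gamma_c\nabla C(\y(j)),\\
\y(j)&=(1+\gamma_y)\om(j)-\gamma_y\om(j-1),\\
\z(j)&=(1+\gamma_z)\om(j)-\gamma_z\om(j-1),
\end{aligned}
\end{equation}
where $\phi=1-1/\sqrt\zeta$ and
\[
\gamma_c=\frac{1+\phi}{l_c},\quad \gamma_\omega=\frac{\phi^2}{2-\phi},\quad \gamma_y=\frac{\gamma_\omega}{1+\phi},\quad \gamma_z=\frac{\phi^2}{1-\phi^2}.
\]
Their online versions are called RHGD and RHTM. With $K=\lfloor (W-1)/p\rfloor$, they act as follows at each time $t=1-W,\dots,N-1$, skipping blocks outside $\{1,\dots,N\}$.
\begin{enumerate}
\item Obtain $z_{t+W}(0)$ from an oracle $\varphi$ that reads only costs with index at most $t+W-1$.
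\item For $j=1,\dots,K$ in this order, compute block $t+W-jp$ of the $j$th iterates.
\item If $t\ge0$, apply $u_t=z_{t+1}(K)-A(\I,:)x_t$.
\end{enumerate}
The regret of the oracle is $\Reg(\varphi)=C(\z(0))-J^*$.

\section{Regret upper bounds}

The first theorem measures what the lookahead gains over an arbitrary oracle.

\begin{theorem}\label{thm:RHGC}
For every $W\ge1$ and every oracle $\varphi$,
\[
\Reg(\mathrm{RHGD})\le\Big(1-\frac1\zeta\Big)^{K}\Reg(\varphi),\qquad
\Reg(\mathrm{RHTM})\le\zeta^{3/2}\Big(1-\frac1{\sqrt\zeta}\Big)^{2K}\Reg(\varphi).
\]
\end{theorem}

These imply the bounds of \cite{LCL}, whose prefactors are $\zeta$ and $\zeta^2$.

\nbf{An initialization method.} A steady state is a pair $(x,u)$ with $x=Ax+Bu$. Under \eqref{eq:xz}, steady states correspond to constant sequences $z_t\equiv w$.

\begin{definition}[Follow the optimal steady state, FOSS \cite{LCL}]
Let $(x_t^e,u_t^e)$ minimize $f_t(x)+g_t(u)$ over steady states, with value $\lambda_t^e$. The oracle FOSS returns $z_{t+1}(0)=(x_t^e)^\I$.
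\end{definition}

A \emph{bias function} for stage $t$ is a solution $h_t^e$ of the Bellman equation
\begin{equation}\label{eq:Bell}
h_t^e(x)+\lambda_t^e=\min_u\big[f_t(x)+g_t(u)+h_t^e(Ax+Bu)\big].
\end{equation}

\begin{theorem}\label{thm:FOSS}
Suppose that $h_0^e,\dots,h_{N-1}^e$ exist, and normalize $\min f_N=0$. Put $h_{-1}^e=0$, $h_N^e=f_N$, $x_{-1}^e=0$ and $x_N^e=\theta_N$. For a constant $c_1$ independent of $N$ and $W$,
\[
\Reg(\mathrm{FOSS})\le c_1\sum_{t=0}^N\|x_t^e-x_{t-1}^e\|+\sum_{t=0}^N\big(h_{t-1}^e(x_t^*)-h_t^e(x_t^*)\big).
\]
RHTM initialized by FOSS obeys the same bound multiplied by $\zeta^{3/2}\phi^{2K}$.
\end{theorem}

The displayed inequality is the one proved in \cite{LCL} and abbreviated there by $O(\cdot)$. The next section does not depend on it.

\section{Linear quadratic tracking: an upper bound and the fundamental limit}

Let $Q$ and $R$ be positive definite, and let $\|\theta_t\|\le\bar\theta$. The LQ tracking cost is
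\begin{equation}\label{eq:LQ}
J=\frac12\sum_{t=0}^{N-1}\big[(x_t-\theta_t)^\top Q(x_t-\theta_t)+u_t^\top Ru_t\big]+\frac12x_N^\top P^ex_N .
\end{equation}
Here $P^e$ is the unique positive definite solution \cite[Section 4.1]{Ber} of the algebraic Riccati equation, which we write as
\begin{equation}\label{eq:DARE}
x^\top P^ex=\min_u\big[x^\top Qx+u^\top Ru+(Ax+Bu)^\top P^e(Ax+Bu)\big]\quad\text{for all }x.
\end{equation}
We set $\theta_t=0$ for $t<0$ and for $t\ge N$.

\nbf{Regret upper bound.} The regret is controlled by the increments of the target.

\begin{corollary}\label{cor:LQ}
There is a constant $c_2=c_2(A,B,Q,R)$ such that RHTM initialized by FOSS satisfies, on problem \eqref{eq:LQ},
\[
\Reg(\mathrm{RHTM})\le c_2\,\zeta^{3/2}\phi^{2K}\sum_{t=0}^N\|\theta_t-\theta_{t-1}\|^2
\le 2c_2\bar\theta\,\zeta^{3/2}\phi^{2K}\sum_{t=0}^N\|\theta_t-\theta_{t-1}\| .
\]
\end{corollary}

The second bound contains that of \cite{LCL}. The first is smaller when the target moves slowly.

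\nbf{Fundamental limit.} No online algorithm does much better.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le W\le N/3$, $\zeta>1$, $p\ge1$ and $4\bar\theta\le L_N\le(2N+1)\bar\theta$ with $\bar\theta>0$. Put $\rho=\frac{\sqrt\zeta-1}{\sqrt\zeta+1}$ and $K=\lfloor (W-1)/p\rfloor$. There are a canonical-form system of controllability index $p$ and weights $Q,R$ such that $C$ has condition number $\zeta$ and the following holds. For every online algorithm $\A$, some targets with $\|\theta_t\|\le\bar\theta$ and $\sum_{t=0}^N\|\theta_t-\theta_{t-1}\|\le L_N$ give, on problem \eqref{eq:LQ},
\[
\Reg(\A)\ge\frac{(1-\rho)^4\,\bar\theta}{8p^3}\;\rho^{2K}L_N .
\]
For randomized algorithms the same bound holds in expectation.
\end{theorem}

In particular, the bound remains true with $L_N$ replaced by the actual path length.

\begin{remark}
For LQ tracking the rate $\rho^{2K}$ is attained. Here $C$ has a constant Hessian $H$. Run RHGD with stepsize $1/\nu_j$ in iteration $j$, where $\nu_1,\dots,\nu_K$ are the Chebyshev nodes of $[\mu_c,l_c]$. The initial error is multiplied by $\prod_j(I-H/\nu_j)$, and classically $|\prod_j(1-\nu/\nu_j)|\le2\rho^K$ for $\nu\in[\mu_c,l_c]$ \cite{Young}. The regret is therefore at most $4\rho^{2K}\Reg(\varphi)$. With FOSS, this is $O(\rho^{2K}L_N)$ by \eqref{eq:FOSSLQ} below.
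\end{remark}

\section{Conclusion}

Both sides of the regret analysis of \cite{LCL} admit short proofs. The upper bound for LQ tracking needs the gradient at one explicit trajectory, and the lower bound needs one completed square. It would be interesting to see how far these arguments extend to noisy predictions and to constrained systems.

\begin{thebibliography}{99}\small
\bibitem{LCL} Y. Li, X. Chen and N. Li. Online optimal control with linear dynamics and predictions: algorithms and regret analysis. \emph{NeurIPS}, 2019. arXiv:1906.11378.
\bibitem{LQL} Y. Li, G. Qu and N. Li. Online optimization with predictions and switching costs: fast algorithms and the fundamental limit. arXiv:1801.07780, 2018.
\bibitem{Yu} C. Yu, G. Shi, S.-J. Chung, Y. Yue and A. Wierman. The power of predictions in online control. \emph{NeurIPS}, 2020. arXiv:2006.07569.
\bibitem{FS} D. Foster and M. Simchowitz. Logarithmic regret for adversarial online control. \emph{ICML}, 2020.
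\bibitem{ZLL} R. Zhang, Y. Li and N. Li. On the regret analysis of online LQR control with predictions. \emph{American Control Conference}, 2021. arXiv:2102.01309.
\bibitem{Kar} A. Karapetyan et al. Online linear quadratic tracking with regret guarantees. arXiv:2303.10260, 2023.
\bibitem{TM} B. Van Scoy, R. Freeman and K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. \emph{IEEE Control Systems Letters}, 2(1):49--54, 2018.
\bibitem{Cyrus} S. Cyrus, B. Hu, B. Van Scoy and L. Lessard. A robust accelerated optimization algorithm for strongly convex functions. arXiv:1710.04753, 2017.
\bibitem{TD} A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. arXiv:2101.09741, 2021.
\bibitem{Zhang} L. Zhang, T. Yang, J. Yi, R. Jin and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. \emph{NeurIPS}, 2017.
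\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Ber} D. Bertsekas. \emph{Dynamic Programming and Optimal Control}, Vol.~I, 3rd edition. Athena Scientific, 2005.
\bibitem{Young} D. Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{Journal of Mathematics and Physics}, 32:243--255, 1953.
\end{thebibliography}

\appendix
\section*{Appendices}

Appendix \ref{app:C} proves Lemma \ref{lem:C}. Appendices \ref{app:TM}, \ref{app:FOSS} and \ref{app:LQ} prove the upper bounds. Appendix \ref{app:lower} proves the fundamental limit and can be read on its own.

\section{Proof of Lemma \ref{lem:C}}\label{app:C}

By \eqref{eq:xz}, each entry of $\z$ occurs at least once and at most $p$ times among $x_1,\dots,x_N$. Also, $u_t$ is the image of $(z_{t+1},x_t)$ under $[I_m,-A(\I,:)]$. Hence
\[
\|\z\|^2\le\sum_t\|x_t\|^2\le p\|\z\|^2,\qquad \sum_t\|u_t\|^2\le(p+1)\|[I_m,-A(\I,:)]\|^2\|\z\|^2 .
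\]
Sum the quadratic lower and upper bounds for the $f_t$ and $g_t$, and apply these inequalities to the difference of two trajectories. This gives the two constants.

Stage $\tau$ involves only $z_{\tau-p+1},\dots,z_{\tau+1}$. So $z_t$ appears only in stages $t-1,\dots,t+p-1$, which proves the second claim. \qed

\section{Triple momentum and the proof of Theorem \ref{thm:RHGC}}\label{app:TM}

\nbf{Step 1: the online cost is $C(\z(K))$.} Block $\tau$ of iterate $j\ge1$ is scheduled at time $t=\tau-W+jp$. By Lemma \ref{lem:C}, it needs costs with index at most $\tau+p-1\le t+W-1$, which are known. It also needs blocks up to $\tau+p$ of earlier iterates. These were computed before time $t$ or earlier in the loop at time $t$. Finally, $z_{t+1}(K)$ is ready at time $t+1-W+Kp\le t$. Thus both algorithms are online and follow the trajectory $\z(K)$ of the offline method.

A gradient step lowers $C$ by at least $\|\nabla C\|^2/(2l_c)$, which is at least $(C-J^*)/\zeta$ by \eqref{eq:std}. This proves the bound for RHGD.

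For RHTM we may assume $K\ge1$. After translating and scaling, $C$ has minimum $0$ at the origin, $\mu_c=1$ and $l_c=\zeta$. Put $\eta=1-\phi=\zeta^{-1/2}$.

\nbf{Step 2: one inequality.} Define a long and a short gradient step,
\[
a(\y)=\y-\nabla C(\y),\qquad b(\y)=\y-\eta^2\nabla C(\y)=(1-\eta^2)\y+\eta^2a(\y).
\]
The function $G=C-\frac12\|\cdot\|^2$ is convex and $(\zeta-1)$-smooth, with gradient $-a$. Let $\psi=(1-\eta^2)G-\frac{\eta^2}2\|a\|^2$. Multiplying \eqref{eq:coco} by $1-\eta^2=\eta^2(\zeta-1)$ and expanding the square gives
\begin{equation}\label{eq:psi}
\langle a(\y),\,b(\y)-b(\y')\rangle\le\psi(\y')-\psi(\y).
\end{equation}
The maps $a,b,\psi$ vanish at the origin. Taking $\y=0$ gives $\psi\ge0$, and taking $\y'=0$ gives $\langle a,b\rangle\le-\psi$.

\nbf{Step 3: a difference of squares.} Let $a_j,b_j,\psi_j$ be the values at $\y(j)$, and put $b_{-1}=\z(0)$. Since $1-\eta^2=\phi(2-\phi)$, the recursion \eqref{eq:TM} says
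\begin{align*}
(1+\phi)\,b_j&=\om(j+1)+\phi\,\om(j),\\
(1+\phi)(1-\eta^2)\,\y(j)&=(2\phi+\phi^2)\,\om(j)-\phi^3\om(j-1),\\
(1+\phi)\,\eta\,\z(j)&=\om(j)-\phi^2\om(j-1).
\end{align*}
The first line also holds for $j=-1$. Subtracting the second line from the first gives $(1+\phi)\eta^2a_j=\om(j+1)-(\phi+\phi^2)\om(j)+\phi^3\om(j-1)$. Comparing with the third line, we get for $j\ge0$
\[
\z(j+1)-\phi\,\z(j)=\eta\,a_j,\qquad \z(j+1)+\phi\,\z(j)=(b_j-\phi^2b_{j-1})/\eta .
\]
The inner product of these two equations is
\begin{equation}\label{eq:dos}
\|\z(j+1)\|^2-\phi^2\|\z(j)\|^2=\langle a_j,\,b_j-\phi^2b_{j-1}\rangle .
\end{equation}

\nbf{Step 4: contraction.} Put $V_j=\|\z(j)\|^2+\psi_{j-1}$ for $j\ge1$. For such $j$, by Step 2, the right side of \eqref{eq:dos} is
\[
\phi^2\langle a_j,b_j-b_{j-1}\rangle+(1-\phi^2)\langle a_j,b_j\rangle\le\phi^2\psi_{j-1}-\psi_j .
\]
So $V_{j+1}\le\phi^2V_j$. For $j=0$, the right side of \eqref{eq:dos} is at most $-\psi_0-\phi^2\langle a_0,\z(0)\rangle$. By Cauchy--Schwarz and \eqref{eq:std},
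\[
V_1\le\phi^2\langle\nabla C(\z(0)),\z(0)\rangle\le2\sqrt\zeta\,\phi^2\,C(\z(0)).
\]
Therefore $C(\z(K))\le\frac\zeta2\|\z(K)\|^2\le\frac\zeta2V_K\le\zeta^{3/2}\phi^{2K}C(\z(0))$. \qed

\section{Proof of Theorem \ref{thm:FOSS}}\label{app:FOSS}

By \eqref{eq:Bell}, $f_t(x_t^*)+g_t(u_t^*)\ge\lambda_t^e+h_t^e(x_t^*)-h_t^e(x_{t+1}^*)$. Summing over $t$ and adding $f_N(x_N^*)=h_N^e(x_N^*)$ gives
\begin{equation}\label{eq:half}
\sum_{t=0}^{N-1}\lambda_t^e-J^*\le\sum_{t=0}^N\big(h_{t-1}^e(x_t^*)-h_t^e(x_t^*)\big).
\end{equation}

Let $(x_t,u_t)$ be the FOSS trajectory, and put $x_t^e=0$ for $t<0$. By \eqref{eq:xz}, each entry of $x_t$ equals the same entry of one of $x_{t-1}^e,\dots,x_{t-p}^e$, and $u_t-u_t^e=-A(\I,:)(x_t-x_t^e)$.

Comparing $(x_t^e,u_t^e)$ with the steady state $(0,0)$ gives $\mu_f\|x_t^e-\theta_t\|^2\le l_f\bar\theta^2+l_g\bar\xi^2$. So $x_t^e,u_t^e,x_t,u_t$ lie in balls that do not depend on $t$ or $N$. On these balls the costs are uniformly Lipschitz, because they are smooth and have bounded minimizers. Hence, for some $c$ independent of $N$ and $W$,
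\[
J(\mathrm{FOSS})-\sum_{t=0}^{N-1}\lambda_t^e\le c\sum_{t=0}^N\|x_t-x_t^e\|\le c\sum_{t=0}^N\sum_{k=1}^p\|x_{t-k}^e-x_t^e\|\le cp^2\sum_{t=0}^N\|x_t^e-x_{t-1}^e\|,
\]
where the term $t=N$ uses $f_N(x_N^e)=0$. Adding \eqref{eq:half} proves the bound for FOSS, and Theorem \ref{thm:RHGC} gives the bound for RHTM. \qed

\section{Proof of Corollary \ref{cor:LQ}}\label{app:LQ}

Write the cost of a stage $\tau<N$ as $\ell(z_{\tau-p+1},\dots,z_{\tau+1};\theta_\tau)$, where $\ell$ is a fixed quadratic form. The steady-state cost $w\mapsto\ell(w,\dots,w;\theta)$ is strongly convex, so its minimizer is $F\theta$ for a fixed matrix $F$. Thus FOSS gives $z_t(0)=F\theta_{t-1}$. This formula also holds for $t\le0$, where both sides vanish.

Substituting it into the gradient and using Lemma \ref{lem:C}, we obtain
\[
\frac{\partial C}{\partial z_t}(\z(0))=\Gamma_t(\theta_{t-p-1},\dots,\theta_{t+p-1})
\]
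with $\Gamma_t$ linear. The map $\Gamma_t$ is the same for all $t\le N-p$, and otherwise it depends only on $N-t$. So at most $p+1$ maps occur, all determined by $A,B,Q,R$.

We claim that $\Gamma_t(\theta,\dots,\theta)=0$ for $\theta=\theta_{t+p-1}$. If $t>N-p$, this holds because $\theta=0$. If $t\le N-p$, then $z_t$ is absent from the terminal cost, and it occupies each of the $p+1$ slots of $\ell$ exactly once as $\tau$ runs from $t-1$ to $t+p-1$. By the chain rule,
\[
\Gamma_t(\theta,\dots,\theta)=\nabla_w\,\ell(w,\dots,w;\theta)\big|_{w=F\theta}=0 .
\]

We may therefore subtract $\theta_{t+p-1}$ from every argument of $\Gamma_t$. For a constant $c=c(A,B,Q,R)$, this gives
\[
\Big\|\frac{\partial C}{\partial z_t}(\z(0))\Big\|^2\le c\sum_{s=t-p}^{t+p-1}\|\theta_s-\theta_{s-1}\|^2 .
\]
By \eqref{eq:DARE} we have $P^e\succeq Q$, so $C$ is $\lambda_{\min}(Q)$-strongly convex by Lemma \ref{lem:C}. Summing over $t$ and using \eqref{eq:std},
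\begin{equation}\label{eq:FOSSLQ}
\Reg(\mathrm{FOSS})\le\frac{\|\nabla C(\z(0))\|^2}{2\lambda_{\min}(Q)}\le\frac{cp}{\lambda_{\min}(Q)}\sum_{t=0}^N\|\theta_t-\theta_{t-1}\|^2 .
\end{equation}
Theorem \ref{thm:RHGC} and $\|\theta_t-\theta_{t-1}\|\le2\bar\theta$ finish the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\nbf{Step 1: the system.} Take $m=1$, $n=p$ and the cyclic shift
\[
x_{t+1}=(x_t^2,\dots,x_t^p,\ x_t^1+u_t)^\top .
\]
It is in canonical form with index $p$, and $x_t=(z_{t-p+1},\dots,z_t)^\top$. Let
\[
\delta=\frac{(1-\rho)^2}p,\qquad Q=\delta I_p,\qquad R=\rho,\qquad P=\operatorname{diag}\big(\rho(1-\rho)+i\delta\big)_{i=1}^p .
\]
(These are the weights of \cite{LCL} multiplied by $\rho$.) The last diagonal entry of $P$ is $1-\rho$. In the following expression the terms in $x_t^2,\dots,x_t^p$ cancel, so for all $x_t$ and $u_t$,
\begin{equation}\label{eq:square}
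\begin{aligned}
\delta\|x_t\|^2+\rho u_t^2+x_{t+1}^\top Px_{t+1}-x_t^\top Px_t
&=\rho u_t^2+(1-\rho)(x_t^1+u_t)^2-\rho(1-\rho)(x_t^1)^2\\
&=v_t^2,
\end{aligned}
\end{equation}
where
\[
v_t=u_t+(1-\rho)x_t^1=z_{t+1}-\rho z_{t+1-p}.
\]
Minimizing \eqref{eq:square} over $u_t$ gives \eqref{eq:DARE}, so $P=P^e$. Summing \eqref{eq:square} over $t$ shows that the quadratic part of $C$ is $\frac12\|\mathbf v\|^2$, where $\mathbf v=(v_0,\dots,v_{N-1})$. By the triangle inequality,
\[
(1-\rho)\|\z\|\le\|\mathbf v\|\le(1+\rho)\|\z\| .
\]
Hence $\z\mapsto\mathbf v$ is a bijection of $\R^N$, and $C$ has the constants $\mu_c=(1-\rho)^2$ and $l_c=(1+\rho)^2$, whose ratio is $\zeta$.\footnote{As in \cite{LCL}, these constants enclose the spectrum of the Hessian. To make them its exact extreme eigenvalues, append two decoupled scalar systems $x_{t+1}=u_t$ with zero targets and weights $Q=R=P^e=(1\pm\rho)^2/2$. They contribute Hessian blocks $(1\pm\rho)^2I_N$, leave $p$ unchanged, and add nonnegative terms to the regret.}

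\nbf{Step 2: the targets.} Let $M=\lceil L_N/(4\bar\theta)\rceil$ and $\sigma=\bar\theta/\sqrt p$. Since
\[
1\le\frac{L_N}{4\bar\theta}\le\frac{2N+1}4\le\frac{2N}3\le N-W,
\]
we have $2M\bar\theta\le L_N$ and $W+M\le N$. Let $\epsilon_W,\dots,\epsilon_{W+M-1}$ be independent uniform signs, let all other $\epsilon_s$ be $0$, and put $\theta_s=\sigma\epsilon_s\mathbf 1$. Then $\|\theta_s\|\le\bar\theta$, and the path length is at most $2M\bar\theta\le L_N$.

\nbf{Step 3: the regret as a sum of squares.} Unrolling $z_{t+1}=v_t+\rho z_{t+1-p}$ gives
\[
\mathbf 1^\top x_s=z_{s-p+1}+\dots+z_s=\sum_{t=0}^{s-1}\rho^{\lfloor(s-1-t)/p\rfloor}v_t .
\]
Up to a term that does not depend on $\z$, the cost is therefore
\[
\frac12\|\mathbf v\|^2-\delta\sigma\sum_s\epsilon_s\mathbf 1^\top x_s=\sum_{t=0}^{N-1}\Big(\frac12v_t^2-r_tv_t\Big),
\qquad r_t=\delta\sigma\sum_{s>t}\rho^{\lfloor(s-1-t)/p\rfloor}\epsilon_s .
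\]
The offline optimum takes $v_t=r_t$. So, along the trajectory of $\A$,
\[
\Reg(\A)=\frac12\sum_{t=0}^{N-1}(v_t-r_t)^2 .
\]

\nbf{Step 4: the first unseen sign.} Fix $0\le t<M$. The algorithm determines $v_t$ without seeing $\epsilon_{t+W}$, and the coefficient of this sign in $r_t$ is $\delta\sigma\rho^K$. Thus $v_t-r_t=X_t-\delta\sigma\rho^K\epsilon_{t+W}$, where $X_t$ does not depend on $\epsilon_{t+W}$. Averaging the square over this sign gives $X_t^2+\delta^2\sigma^2\rho^{2K}$. Consequently,
\[
\mathbb E\,\Reg(\A)\ge\frac M2\,\delta^2\sigma^2\rho^{2K}\ge\frac{(1-\rho)^4\,\bar\theta}{8p^3}\,\rho^{2K}L_N .
\]
Some choice of signs does at least as well as this average. For a randomized algorithm, average over its independent random seed as well before choosing the signs. \qed

\end{document}
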